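# Identifying the Mechanisms of Feedback Loops from Multiple Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independences in data pooled from several contexts say almost nothing about the inside of a feedback loop. We ask what the pooled distribution itself says. We work in the Joint Causal Inference framework, with smooth real-valued systems, noise of arbitrary dimension, and soft interventions of unknown form. Suppose an intervention acts on one unconfounded variable, and that $d$ parents of this variable are also its descendants. We show that crossing the intervention with other context changes yields a table of densities of rank at most $d+1$ at every point. For generic systems with weak feedback, a table of $(d+4)\times(d+1)$ contexts identifies the target, its mechanism, and the effect of every perfect intervention on it. This holds whatever the size of the system and however the other variables are confounded. When each variable has its own intervention, pairs of interventions also identify which variables are confounded. If none is, they identify all interventional distributions. In contrast, applying the same interventions one at a time can leave even the signs of the causal effects undetermined.

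**Keywords:** causal discovery, cyclic structural causal models, soft interventions, experimental design, nonparametric identifiability

## 1. Introduction

Suppose a biologist studies three proteins that regulate each other in a loop. She has three reagents, each available in several doses. Each reagent changes how one protein responds to its regulators, but she does not know which protein, or how. She would like to know in which direction the loop runs, and what would happen if she could hold one protein at a fixed level. No reagent does that, so she cannot simply try it.

Joint Causal Inference (JCI), due to Mooij, Magliacane and Claassen (2020), gives her a model: add one context variable per reagent, and describe reagents and proteins by a single structural causal model (SCM). The algorithms proposed for this model use conditional independences, which are of no help here. Every reagent affects every protein, and no conditioning set separates them.

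Existing results for cyclic systems under soft interventions are of two kinds:

(a) results that allow nonlinear mechanisms and an unknown graph, and identify a Markov equivalence class (Mooij et al., 2020; Mooij and Claassen, 2020; Turkoglu et al., 2026);

(b) results that identify the mechanisms, but prescribe how the noise and the interventions enter the equations (Matzkin, 2008; Rothenhäusler et al., 2015; Berry and Haile, 2018).

Yet Mooij et al. (2020) define identifiability in terms of the whole pooled distribution. This suggests a question: *is the inside of a loop hidden from that distribution, or only from its independences?*

We show that, generically, it is hidden only from the independences, provided that interventions are applied in pairs. Fix a state $x$ of the system and arrange its densities in a table. The rows are the doses of one reagent, and the columns are settings of the others. Without feedback this table has rank one. With feedback its rank is still small, and its column space is the tangent space of a manifold traced out by the target's mechanism. Three additional rows make this manifold rigid, so that its tangent spaces determine it. For the biologist's three-cycle, a table of ten contexts per protein suffices.

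Section 2 fixes the setting. Section 3 derives the structure of the densities. Section 4 contains the identification results, a counterexample for diagonal designs, and a comparison with related work. Section 5 discusses limitations. The longer proofs are in Appendix A.

## 2. Background

We recall the JCI model and the limits of constraint-based discovery within it. For cyclic SCMs in general, see Bongers et al. (2021).

### 2.1 Joint Causal Models

The system variables $X_i$, $i\in\mathcal I=\{1,\dots,n\}$, are real-valued. The context variables $C_k$, $k\in\mathcal K$, take *levels* in $\{0,\dots,m-1\}$, where $m\ge2$ and $0$ is the baseline. A model $\mathcal M$ has structural equations
$$X_i=f_i(X,C,E),\qquad i\in\mathcal I,$$
where $E$ consists of independent exogenous variables. Each $f_i$ depends only on the parents of $i$, and not on $x_i$. A bidirected edge indicates a shared exogenous parent. We call $i$ *unconfounded* if it has no bidirected edge.

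We make JCI Assumptions 0–2: the joint SCM is simple, and context variables are neither caused by nor confounded with system variables. Hence the law of $X$ given $C=c$ is the law of the solution with $c$ plugged in. We write $p(x\mid c)$ for its density.

A *design* is a set of observed contexts. Two models *agree* on a design if they give the same law of $X$ in each of its contexts. The *diagonal design* consists of the contexts with at most one non-baseline entry. The *pairwise design* consists of those with at most two.

Write $\mathrm{pa}(i)$ for the system parents of $i$, and $\mathrm{de}(i)$ for its descendants, including $i$. The *feedback parents* of $i$ are the elements of $\mathrm{pa}(i)\cap\mathrm{de}(i)$. We put
$$d_i=|\mathrm{pa}(i)\cap\mathrm{de}(i)|,\qquad R_i=\{i\}\cup\big(\mathrm{pa}(i)\cap\mathrm{de}(i)\big).$$
Thus $d_i\ge1$ exactly when $i$ lies on a directed cycle.

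We describe the mechanism of $i$ by its *kernel*
$$F_i(x;c)=\mathbb P\big(f_i(x,c,E)\le x_i\big)=\mathbb P\big(X_i\le x_i\mid \mathrm{do}(X_{-i}=x_{-i}),\,C=c\big).$$
Identifying a mechanism will mean identifying its kernel. The function $f_i$ itself is not determined by interventional distributions, even in acyclic models.

### 2.2 What Conditional Independences Reveal

The Markov property of simple SCMs is given by $\sigma$-separation (Forré and Mooij, 2017). A graph has the same $\sigma$-separations as each of its acyclifications (Mooij and Claassen, 2020, Proposition 2). Consequently, one may rewire the directed edges within a strongly connected component without changing any separation, as long as it stays strongly connected. One may also redirect an incoming edge to another member of the component. Under $\sigma$-faithfulness, independences therefore reveal neither the direction of a three-cycle nor which of its members an intervention targets.

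## 3. Cyclic Systems in Multiple Contexts

In this section we derive constraints on $p(x\mid c)$ that go beyond $\sigma$-separation. They require regularity, but no genericity.

### 3.1 Assumptions

Throughout, $f$ is continuously differentiable in $x$. We put $g(x,c,e)=x-f(x,c,e)$.

**Assumption A** ("Oriented solvability"). *For all $c$, $e$, $O\subseteq\mathcal I$ and $x_{\mathcal I\setminus O}$, the map $x_O\mapsto g_O(x,c,e)$ is a bijection of $\mathbb R^O$ with positive Jacobian determinant.*

This is a smooth version of simplicity, with a sign condition added. Let $\gamma^i(\xi)\in\mathbb R^n$ be the solution under $\mathrm{do}(X_i=\xi)$. By the implicit function theorem, it is a random $C^1$ curve.

**Assumption B** ("Smoothness"). *In every context:*

1. *each $F_i$ is infinitely differentiable in $x$, with $\partial_iF_i>0$;*
2. *$X$ has a positive density, and after any perfect intervention the remaining variables have a density;*
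3. *on each compact set, the derivatives of $f$ in $x$ and of the $\gamma^i$ in $\xi$ are bounded by an integrable random variable.*

We call a model *regular* if it satisfies Assumptions A and B. The noise may have any dimension, and need not enter additively or monotonically.

**Assumption C** ("Weak feedback", optional). *There is a $\kappa<1$ with $\sum_j|\partial_jf_i|\le\kappa$ everywhere, for all $i$.*

Weak feedback implies Assumption A, by the contraction principle and diagonal dominance. It also implies Assumption B3, since all the derivatives in question are then bounded by $1$.

### 3.2 Separating One Mechanism from the Rest

**Definition 1.** A context variable $C_k$ *has target* $i$ if $i$ is its only child in the system and $C_k$ is the only context parent of $i$. It is *clean* if, in addition, $i$ is unconfounded.

For such a variable we write a context as $c=(a,b)$, where $a$ is the level of $C_k$ and $b$ collects the other levels. The kernel of the target depends on $c$ only through $a$, and we denote it by $F^a$.

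**Theorem 2.** *Let $\mathcal M$ be regular and let $C_k$ be clean with target $i$. There are functions $w_v^b$, not depending on $a$, such that for almost every $x$,*
$$p(x\mid a,b)=\sum_{v\in R_i}\partial_vF^a(x)\,w^b_v(x).\tag{1}$$
*For almost every $\xi$, the function $x_{-i}\mapsto w_i^b(\xi,x_{-i})$ is the density of $X_{-i}$ under $\mathrm{do}(X_i=\xi)$ in context $b$.*

**Proof.** Let $E_i$ be the exogenous parents of $i$, and $E_{-i}$ those of the other system variables. They are independent. The curve $\gamma=\gamma^i$ depends only on $b$ and $E_{-i}$.

Put $h(\xi)=\xi-f_i(\gamma(\xi),a,E_i)$. Along $\gamma$, all components of $g$ except the $i$th vanish. So $Dg\,\gamma'$ is $h'$ times the $i$th unit vector. Since $\gamma_i'=1$, Cramer's rule gives
$$h'=\frac{\det Dg}{\det (Dg)_{-i,-i}}>0.\tag{2}$$
The solution satisfies $X=\gamma(X_i)$ and $h(X_i)=0$. Hence $X_i\le\xi$ if and only if $h(\xi)\ge0$. By independence,
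$$\mathbb P(X_i\le\xi\mid E_{-i})=F^a(\gamma(\xi)).$$
Differentiating in $\xi$, we obtain for bounded Borel sets $A$
$$\mathbb P(X\in A)=\mathbb E\int 1_A(\gamma(\xi))\,\nabla F^a(\gamma(\xi))\cdot\gamma'(\xi)\,d\xi=\sum_v\int_A\partial_vF^a\,d\mu_v,$$
where $\mu_v(A)=\mathbb E\int1_A(\gamma(\xi))\,\gamma_v'(\xi)\,d\xi$.

The signed measure $\mu_v$ is locally finite by B3. It vanishes on Lebesgue null sets by B2 and Fubini's theorem. Let $w_v^b$ be its density. If $v\notin\mathrm{de}(i)$ then $\gamma_v'=0$, and if $v\notin\{i\}\cup\mathrm{pa}(i)$ then $\partial_vF^a=0$. This leaves (1). The last claim follows from $\gamma_i'=1$. ∎

Given a finite set $\mathcal B$ of values of $b$, define the $m\times|\mathcal B|$ *density table* and the vector of kernels
$$P_k(x)=\big(p(x\mid a,b)\big)_{a,b},\qquad \mathbf F=(F^0,\dots,F^{m-1}):\mathbb R^n\to\mathbb R^m .$$

**Corollary 3.** *Under the hypotheses of Theorem 2, for almost every $x$ the columns of $P_k(x)$ lie in*
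$$T(x)=\mathrm{span}\{\partial_v\mathbf F(x):v\in R_i\}.$$
*In particular, $\operatorname{rank}P_k(x)\le d_i+1$.*

If $d_i=0$ and the levels $a$ and $b$ are assigned independently, this says that $C_k$ is independent of the other context variables given $X$. Inside a loop that independence fails, but the rank bound remains.

### 3.3 Causally Sufficient Systems

Without confounders, the kernels determine all interventional distributions.

**Theorem 4.** *Let $\mathcal M$ be regular, with no bidirected edges between system variables. In any context $c$ and for any $O\subseteq\mathcal I$, the density of $X_O$ under $\mathrm{do}(X_{\mathcal I\setminus O}=x_{\mathcal I\setminus O})$ is*
$$\det\big(\partial_jF_i(x;c)\big)_{i,j\in O}.\tag{3}$$

**Proof.** See Appendix A.1. ∎

For an acyclic model the matrix is triangular, and (3) is the truncated factorization. The sign condition in Assumption A cannot be dropped.

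**Example 5.** Let $X_1=AX_2+Z_1$ and $X_2=X_1+Z_2$, where $A$ is uniform on $\{0,2\}$, the $Z_i$ are standard normal, and all three are independent. This SCM is simple, with $\det Dg=\pm1$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Then (3) equals $\frac12[\varphi(x_1)-\varphi(x_1-2x_2)]\,\varphi(x_2-x_1)$, which integrates to zero.

## 4. Identification from Crossed Contexts

We first state the conditions that take the place of faithfulness. We then prove a local and a global identification theorem, and show that the conditions hold generically.

### 4.1 Nondegeneracy

The density table reveals the spaces $T(x)$. The following condition lets us integrate them.

**Definition 6.** Let $R=R_i$ have at least two elements. We call $\mathbf F$ *rigid at $x$* if the linear system
$$\sum_{v\in R}\Big(L_{vu}\,\partial_t\partial_v\mathbf F(x)-L_{vt}\,\partial_u\partial_v\mathbf F(x)+\Gamma_{tuv}\,\partial_v\mathbf F(x)\Big)=0\qquad(t<u\text{ in }R)\tag{4}$$
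in the real unknowns $L_{vu}$ and $\Gamma_{tuv}$ has only the solutions $L=\lambda I$, $\Gamma=0$.

These are always solutions. Rigidity therefore says that the coefficient matrix of (4) has the largest possible rank. It is an open condition, expressed by a nonzero minor in the derivatives of $\mathbf F$.

Taking $L=0$ shows that at a rigid point the vectors $\partial_v\mathbf F$, $v\in R$, are independent. They cannot span $\mathbb R^m$, since every $L$ would then extend to a solution. So rigidity implies $d_i+1<m$.

**Definition 7.** Let $C_k$ have target $i$. A regular model is *nondegenerate at $k$*, relative to $\mathcal B$, if:

- **(N1)** for each $j\in\mathrm{de}(i)$ there is a $b\in\mathcal B$ such that the law of $X_j$ in context $(a,b)$ depends on $a$;
- **(N2)** for almost every $x$, the rank of $P_k(x)$ is $d_i+1$ if $i$ is unconfounded, and $m$ otherwise;
- **(N3)** if $i$ is unconfounded and $d_i\ge1$, then $\mathbf F$ is rigid at almost every $x$.

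Condition (N1) is the part of faithfulness that a randomized trial needs in order to detect an effect. Condition (N2) excludes accidental drops in rank.

### 4.2 Local Identification

The next theorem assumes only regularity about the rest of the system. The other variables may be confounded, and the other context variables may act on many of them at once. Tildes refer to a second model $\tilde{\mathcal M}$, whose graph may differ.

**Theorem 8.** *Let $\mathcal M$ and $\tilde{\mathcal M}$ be regular models that agree on $\{0,\dots,m-1\}\times\mathcal B$. Let $C_k$ be clean in both, with targets $i$ and $\tilde\imath$ that have $d$ and $\tilde d$ feedback parents. Suppose that $d\ge1$ and that $\mathcal M$ is nondegenerate at $k$. Then $\tilde d\ge d$. If $\tilde d=d$, as is the case when $\tilde{\mathcal M}$ satisfies (N2), then:*

1. *$\tilde R_{\tilde\imath}=R_i$, and either $\tilde{\mathbf F}=\mathbf F$ or $\tilde{\mathbf F}=\mathbf 1-\mathbf F$;*
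2. *if both models have weak feedback, then $\tilde\imath=i$;*
3. *if $\tilde\imath=i$, then $\tilde{\mathbf F}=\mathbf F$, and the two models have the same distribution under $\mathrm{do}(X_i=\xi)$ for every $\xi\in\mathbb R$ and $b\in\mathcal B$.*

**Proof.** Write $R=R_i$ and $\tilde R=\tilde R_{\tilde\imath}$. By Corollary 3 and (N2), the column space of $P_k(x)$ equals $T(x)$ and is contained in $\tilde T(x)$, almost everywhere. Hence $\tilde d\ge d$.

Assume $\tilde d=d$. Then $T=\tilde T$ almost everywhere. Let $U$ be the set of points at which $\mathbf F$ is rigid and $\dim\tilde T=d+1$. It is open and has full measure. Both spaces vary continuously on $U$, so $T=\tilde T$ throughout $U$.

*The sets $R$ and $\tilde R$ coincide.* Let $t\in R$, and suppose that $\tilde{\mathbf F}$ does not depend on $x_t$. Then $T=\tilde T$ is locally constant in $x_t$ on $U$. So $\partial_t\partial_v\mathbf F\in T$ for all $v\in R$. The matrix $L$ whose only nonzero entry is $L_{tt}=1$ then solves (4) for a suitable $\Gamma$, which contradicts rigidity.

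Thus $t$ is $\tilde\imath$ or one of its parents in $\tilde{\mathcal M}$. By (N1), the law of $X_t$ depends on $C_k$, so $t$ is also a descendant of $\tilde\imath$ in $\tilde{\mathcal M}$. Hence $R\subseteq\tilde R$, and the two sets have the same size.

*The kernels coincide up to reflection.* On $U$ there is a unique smooth matrix function $L$ with
$$\partial_u\tilde{\mathbf F}=\sum_{v\in R}L_{vu}\,\partial_v\mathbf F\qquad(u\in R).$$
The identity $\partial_t\partial_u\tilde{\mathbf F}=\partial_u\partial_t\tilde{\mathbf F}$ is exactly (4), with $\Gamma_{tuv}=\partial_tL_{vu}-\partial_uL_{vt}$. By rigidity, $L=\lambda I$ and $\Gamma=0$ on $U$. Now $\Gamma_{tuu}=\partial_t\lambda$ and $\Gamma_{tut}=-\partial_u\lambda$. Therefore
$$\partial_u\tilde{\mathbf F}=\lambda\,\partial_u\mathbf F,\qquad\partial_u\lambda=0\qquad(u\in R).$$
The formula $\lambda=\partial_i\tilde F^0/\partial_iF^0$ extends $\lambda$ smoothly to $\mathbb R^n$. Since $U$ is dense, both identities hold everywhere.

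On each slice where $x_{\mathcal I\setminus R}$ is fixed, we thus have $\tilde F^a=\lambda F^a+\mu_a$ with constants $\lambda$ and $\mu_a$. Because $i,\tilde\imath\in R$, both $F^a$ and $\tilde F^a$ have infimum $0$ and supremum $1$ on the slice. Hence $(\lambda,\mu_a)$ is $(1,0)$ or $(-1,1)$. By continuity, $\lambda$ is the same on all slices. This proves the first claim.

*The target.* Under weak feedback, moving $x_j$ by $\delta$ changes $f_i$ by at most $\kappa|\delta|$. Raising $x_i$ by $\kappa|\delta|$ at the same time therefore ensures that $F^a$ does not decrease. This gives $|\partial_jF^a|\le\kappa\,\partial_iF^a$ for $j\ne i$. So $i$ is the unique index $v$ maximizing $|\partial_vF^a|$. The same holds for $\tilde\imath$ and $\tilde F^a$, which proves the second claim.

*The causal effect.* If $\tilde\imath=i$, then $\lambda>0$, so $\tilde{\mathbf F}=\mathbf F$. The vectors $\partial_v\mathbf F$, $v\in R$, are independent almost everywhere, so (1) determines $w_i^b$. By Theorem 2, the laws under $\mathrm{do}(X_i=\xi)$ agree for almost every $\xi$. They are weakly continuous in $\xi$ because $\gamma^i$ is continuous, so they agree for all $\xi$. ∎

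The case $\tilde\imath\neq i$ amounts to solving the same equation for a different variable. It is the nonparametric form of the cycle reversal known from linear models (Lacerda et al., 2008).

### 4.3 Global Identification

Call a model *fully targeted* if every context variable has a target and every system variable is one. The resulting bijection $\mathcal K\to\mathcal I$ need not be known. Call such a model *nondegenerate* if it is nondegenerate at every $k$, relative to the set of all $b$ with at most one non-baseline entry. These tables together make up the pairwise design, which has $O(n^2m^2)$ contexts.

**Theorem 9.** *Let $\mathcal M$ and $\tilde{\mathcal M}$ be regular, fully targeted, nondegenerate models with weak feedback. If they agree on the pairwise design, then:*

1. *they have the same ancestral relations and the same set of unconfounded variables;*
2. *each unconfounded variable $i$ has, in both models, the same context parent, the same feedback parents, the same kernel, and the same baseline distribution under every $\mathrm{do}(X_i=\xi)$;*
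3. *if no variable is confounded, the models agree in all $m^n$ contexts, under every perfect intervention on any set of system variables.*

**Proof.** Let $D_k$ be the set of variables whose law depends on $C_k$ in the sense of (N1). In both models, $D_k$ is the set of descendants of the target of $C_k$. Hence $\mathrm{de}(i)=\bigcap\{D_k:i\in D_k\}$ is the same in both.

By (N2), (N3) and $m\ge2$, the variable $C_k$ is clean exactly when $P_k$ has rank less than $m$ almost everywhere. That rank then gives the number $d$ of feedback parents of its target. If $d\ge1$, Theorem 8 applies.

If $d=0$, the target $i$ lies on no cycle. It is then the only variable with $\mathrm{de}(i)=D_k$, and so is the same in both models. Its non-descendants include its parents and are independent of its noise. Thus $F^a$ is the conditional distribution function of $X_i$ given its non-descendants. By positivity and continuity, this determines $F^a$ everywhere. Equation (1) then determines $w_i^b$, and we conclude as in Theorem 8.

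This proves the first two claims. The third follows from Theorem 4. ∎

In particular, the theorem identifies the variables on which each of these kernels depends. These are the direct causes of $i$ that perfect interventions on all other variables would reveal.

### 4.4 Nondegeneracy Is Generic

Let $\mathcal M$ and $\mathcal M^*$ be models with the same targets and with independent exogenous variables. Define $\mathcal M_s$ by giving each system variable a private coin. With probability $s$ the variable follows its equation from $\mathcal M^*$, and otherwise its equation from $\mathcal M$. This adds no edges beyond those of the two models. Every distribution of $\mathcal M_s$ is within $ns$ of the corresponding distribution of $\mathcal M$ in total variation.

**Theorem 10.** *Fix a directed mixed graph $\mathcal G$ on $\mathcal I$ without self-cycles, a bijection of targets, and $m\ge4+\max_id_i$. There is a model $\mathcal M^*$ with this graph and these targets that has the following property. Let $\mathcal M$ be any regular model with weak feedback, the same targets, and system graph contained in $\mathcal G$. Then for almost every $s\in(0,1]$, the model $\mathcal M_s$ is regular, has weak feedback, and is nondegenerate.*

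*Moreover, for an unconfounded target $i$, nondegeneracy already holds relative to a set $\mathcal B_i$ of size $d_i+1$. It consists of the baseline and, for each feedback parent of $i$, the setting in which only the context variable of that parent is at level $1$. Only the levels $0,\dots,d_i+3$ of the context variable of $i$ are needed.*

**Proof.** See Appendix A.2. ∎

Thus Theorem 8 generically applies with $(d_i+4)(d_i+1)$ contexts, a number that does not depend on $n$.

### 4.5 Diagonal Designs

The simulations of Mooij et al. (2020) use a diagonal design. Theorem 9 is false for that design, however many levels are available.

**Proposition 11.** *For every $m\ge5$ there are two regular, fully targeted, nondegenerate models $\mathcal M^+$ and $\mathcal M^-$ with weak feedback that agree on the diagonal design. They have the same targets and the same unconfounded graph $X_1\rightleftarrows X_2$. At baseline,*
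$$\mathbb E^{\pm}[X_2\mid\mathrm{do}(X_1=\xi)]=\pm\xi/2,\qquad\mathbb E^{\pm}[X_1\mid\mathrm{do}(X_2=\xi)]=\mp\xi/2 .$$

**Proof.** See Appendix A.3. ∎

### 4.6 Related Work

Table 1 lists the closest identification results for cyclic systems under soft interventions.

| Work | Equations | Context changes | Identified |
|---|---|---|---|
| Mooij et al. (2020); Mooij and Claassen (2020) | arbitrary | arbitrary | $\sigma$-Markov equivalence class |
| Turkoglu et al. (2026) | additive noise | soft, unknown targets | interventional Markov equivalence class and targets |
| Rothenhäusler et al. (2015) | linear | shifts, unknown targets | coefficients |
| Matzkin (2008); Berry and Haile (2018) | one invertible error per equation | continuous instruments entering through an index | structural functions |
| This work | smooth, arbitrary noise | finitely many, unknown form and targets | targets, kernels and effects of unconfounded variables |

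*Table 1: Identification in cyclic systems without perfect interventions.*

#### 4.6.1 Latent Confounders and Instruments

The results in the third and fourth rows allow the target itself to be confounded, which Theorem 8 does not. In return, they restrict how the context enters the equations. Torgovitsky (2015) and D'Haultfœuille and Février (2015) obtain nonparametric identification from discrete instruments, but for triangular systems with scalar monotone errors.

#### 4.6.2 Densities of Cyclic Models

When each equation can be solved for a scalar error, Theorem 4 is the familiar change-of-variables formula (Spirtes, 1995; Mooij and Heskes, 2013). Our version needs no such inversion. Its proof is in the spirit of the Kac–Rice formula (Azaïs and Wschebor, 2009).

Bravo-Hermsdorff et al. (2023) predict unseen combinations of interventions by assuming that the density is a product of factors, each affected by few context variables. Equations (1) and (3) show what replaces the product over mechanisms inside a loop.

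#### 4.6.3 Rigidity and Genericity

Manifolds with parallel tangent spaces are a classical subject (Eisenhart, 1923). The matrices $L$ allowed by (4) form the centre of a system of quadratic forms, a notion that goes back to Harrison (1975). Proving genericity from one example and a nonzero polynomial follows Meek (1995). Interpolating between mechanisms follows Boeken et al. (2024).

## 5. Conclusions and Discussion

The pooled distribution of a JCI model contains much more information about feedback loops than its conditional independences do. For generic systems with weak feedback, finitely many unknown soft interventions determine the mechanism and the effects of each unconfounded variable. The information lies in how two interventions interact, which is a reason to run combinations even when only single-variable effects are of interest.

The results have several limits. They concern population distributions, and we have not analysed an estimator. They require smooth real-valued variables. We do not claim that $d+4$ levels are optimal, and we do not identify the mechanisms of confounded variables.

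Nondegeneracy also excludes some natural special cases. If an intervention only shifts an additive noise term, all the $F^a$ are functions of one residual. The density table then has rank one even inside a loop. That case is closer to nonlinear independent component analysis with auxiliary variables (Hyvärinen et al., 2019). Our results concern interventions that change how a variable responds to its parents.

## Appendix A. Proofs

### A.1 Proof of Theorem 4

Fix $c$ and $x_{\mathcal I\setminus O}$. All indices and gradients below range over $O$.

Let $Z_i$, $i\in O$, be independent of each other and of $E$, with a common smooth, compactly supported density and distribution function $\Psi$. By Assumption A, the equations $g_i(x,c,E)=\varepsilon Z_i$ have a unique solution $X^\varepsilon$. It converges to the solution $X_O$ as $\varepsilon\downarrow0$.

Put $S_i(x)=\Psi(g_i(x,c,E)/\varepsilon)$. Since $\det Dg>0$, the density of $X^\varepsilon$ given $E$ is
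$$\det Dg\,\prod_i\varepsilon^{-1}\Psi'(g_i/\varepsilon)=\det(\partial_jS_i)_{i,j}.$$
The rows of this matrix are independent because there are no confounders, and integrable by B3. By the Leibniz formula, the expectation of the determinant is the determinant of the expectations. By B3, expectation also commutes with differentiation. Hence $X^\varepsilon$ has density $\det(\partial_jF_i^\varepsilon)$, where $F_i^\varepsilon=\mathbb ES_i$.

Since $f_i$ does not depend on $x_i$,
$$F_i^\varepsilon(x)=\mathbb P\big(f_i(x,c,E)\le x_i-\varepsilon Z_i\big)=\mathbb E\,F_i(x_i-\varepsilon Z_i,\,x_{-i};c).$$
So $\nabla F_i^\varepsilon\to\nabla F_i$ locally uniformly. For every continuous, compactly supported $\psi$,
$$\mathbb E\psi(X_O)=\lim_{\varepsilon\downarrow0}\mathbb E\psi(X^\varepsilon)=\int\psi\,\det(\partial_jF_i)\,dx_O.\qquad∎$$

### A.2 Proof of Theorem 10

We construct $\mathcal M^*$ within a finite-dimensional family, and then interpolate.

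**An analytic family.** Let $x_{[i]}$ denote the coordinates in $\{i\}\cup\mathrm{pa}(i)$. At level $a$, define the mechanism of $i$ by solving $z_i^a(x)=E_i^*$ for $x_i$, where
$$z_i^a(x)=x_i-\alpha_i^a-\sum_{j\in\mathrm{pa}(i)}\beta_{ij}^a\,x_j+Q_i^a(x_{[i]})\,e^{-|x_{[i]}|^2}$$
and $Q_i^a$ is a quadratic form. Let $E^*$ be centred Gaussian with unit variances. Its covariance $\Sigma$ may have nonzero off-diagonal entries only at the bidirected edges of $\mathcal G$.

Let the vector $\theta$ of all these parameters range over a small open ball around zero. Then $\Sigma$ can be realized with one latent variable per bidirected edge. The model is regular and has weak feedback, and
$$F_i^a=\Phi(z_i^a),\qquad p(x\mid c)=\varphi_\Sigma(z^c(x))\det Dz^c(x).$$
These functions are analytic in $(x,\theta)$. The means of the $X_j$ are analytic in $\theta$, because the density extends holomorphically to small complex $\theta$ with a uniform Gaussian bound.

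We check each condition at one parameter value. Below, $\varepsilon>0$ is small, and parameters that are not mentioned are zero. The feedback parents of $i$ are $j_1,\dots,j_d$, and $R=R_i$.

**Condition (N1).** For $j\in\mathrm{de}(i)$, put the coefficient $\varepsilon$ on each edge of a directed path from $i$ to $j$, and put $\alpha_i^1=\varepsilon$. Changing the level of $i$ from $0$ to $1$, with everything else at baseline, changes the mean of $X_j$.

**Condition (N2), confounded case.** Suppose $i\leftrightarrow j$. Put $\Sigma_{ij}=\varepsilon$ and $\alpha_i^a=\alpha_j^a=\varepsilon a$. Let $a$ and $a'$ be the levels of $i$ and $j$, with everything else at baseline. Up to positive row and column factors, the density at $x=0$ is $q^{aa'}$, where $q=\exp(\varepsilon^3/(1-\varepsilon^2))\neq1$. This is a Vandermonde matrix of rank $m$.

**Condition (N2), unconfounded case.** Put
$$z_i^0=x_i,\qquad z_i^a=x_i-\varepsilon x_{j_a}\quad(1\le a\le d).\tag{5}$$
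Their gradients form a basis of $\mathbb R^R$. Choose a directed tree in $\mathcal G$ that is rooted at $i$ and spans $\mathrm{de}(i)$. Give each other node of the tree the coefficient $\varepsilon$ on its tree parent at level $0$, and no coefficient at level $1$.

The equations other than the $i$th are linear and acyclic. As in (2), we get
$$p(0\mid a,b)=\varphi(0)^n\,\nabla z_i^a\cdot y^b,$$
where $y^b$ is the constant derivative of $\gamma^i$ in setting $b$. At baseline, $y_v^0=\varepsilon^{\mathrm{depth}(v)}$ on the tree. Putting a feedback parent $j$ at level $1$ sets the entries on the subtree rooted at $j$ to zero. Call the resulting vector $y^{(j)}$.

Restrict $y^0$ and the $d$ differences $y^0-y^{(j)}$ to $R$, and order $R$ by depth. They form a triangular matrix with nonzero diagonal. So the table with rows $0,\dots,d$ and columns $\mathcal B_i$ has rank $d+1$ at $x=0$.

**Condition (N3).** Keep (5), and put $Q_i^{d+l}(x)=\varepsilon\,x_R^\top H_lx_R$ for $l=1,2,3$. Here $H_1=I$, the matrix $H_2$ is diagonal with distinct entries, and $H_3$ is the all-ones matrix.

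At $x=0$, the second derivatives of $F^0,\dots,F^d$ vanish, because $\varphi'(0)=0$. Their gradients span $\mathbb R^R$. These components of (4) therefore force $\Gamma=0$.

The next three components then say that each $H_lL$ is symmetric. For $l=1$, this makes $L$ symmetric. For $l=2$, it follows that $L$ commutes with $H_2$ and is diagonal. For $l=3$, its diagonal entries are equal. So $\mathbf F$ is rigid at $0$.

**Choice of $\mathcal M^*$.** We have found finitely many analytic functions of $\theta$, namely differences of means and minors at $x=0$, none of which vanishes identically. Choose $\theta$ at which they are all nonzero and every edge of $\mathcal G$ is present. The minors are analytic in $x$, so they are nonzero for almost every $x$. This defines $\mathcal M^*$.

**Regularity of $\mathcal M_s$.** Weak feedback is inherited from the two models. The kernels are $(1-s)F_i+sF_i^*$, so B1 holds.

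For B2, fix a perfect intervention, possibly empty, and an outcome of the coins. Among the remaining variables, let those in $A$ follow $\mathcal M^*$ and those in $B$ follow $\mathcal M$. Then $X_B=Y(X_A,E)$, where $Y(y,E)$ is the solution of $\mathcal M$ when $X_A$ is also fixed at $y$.

For each $y$, the vector $Y(y,E)$ has a density. So for a null set $N$, the set $N_E=\{y:(y,Y(y,E))\in N\}$ is almost surely null. The map $y\mapsto z_A(y,Y(y,E))$ is $C^1$, so the image of $N_E$ is null as well. This map sends $X_A$ to $E_A^*$, which has a density and is independent of $E$. Hence $\mathbb P((X_A,X_B)\in N)=0$.

For $s>0$, the density of $X$ is positive because all coins choose $\mathcal M^*$ with positive probability.

**Nondegeneracy of $\mathcal M_s$.** Averaging over the coins shows that densities, kernels and marginal probabilities are polynomials in $s$. For almost every $x$, each minor selected above is nonzero at $s=1$, and so vanishes for only finitely many $s$. By Fubini's theorem, for almost every $s$ these minors are nonzero for almost every $x$. With the upper bound in Corollary 3, this gives (N2) and (N3).

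For (N1), choose an event for $X_j$ whose probabilities in the two contexts differ at $s=1$. They then differ for all but finitely many $s$. ∎

### A.3 Proof of Proposition 11

Let $\vartheta=\arctan\frac12$. For $\sigma\in\{+1,-1\}$, use the rotated coordinates
$$u_\sigma=x_1\cos\vartheta+\sigma x_2\sin\vartheta,\qquad v_\sigma=-\sigma x_1\sin\vartheta+x_2\cos\vartheta .$$
Let $U_\sigma$ and $V_\sigma$ be the partial derivatives in these coordinates. They have constant coefficients, so they all commute.

Put $h_0=\ell_0=0$. For $a,b\ge1$, let $h_a$ and $\ell_b$ be $e^{-|x|^2}$ times polynomials of degree at most three with small coefficients. Define the kernels of $\mathcal M^\sigma$ by
$$F_1^a=\Phi(u_\sigma)+\frac{U_{-\sigma}h_a}{\varphi(v_\sigma)},\qquad F_2^b=\Phi(v_\sigma)+\frac{V_{-\sigma}\ell_b}{\varphi(u_\sigma)} .$$

**Regularity.** The added terms vanish at infinity. Moreover, $\nabla F_1^a/\varphi(u_\sigma)$ is uniformly close to $\nabla u_\sigma$, and similarly for $F_2^b$. Hence each $F_i$ is a distribution function in $x_i$, with $\partial_iF_i>0$ and $|\partial_jF_i|\le\frac34\partial_iF_i$ for $j\ne i$. The corresponding quantile functions, applied to independent uniform noises, define a regular model with weak feedback. At baseline it is linear and Gaussian, with the stated effects.

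**Agreement.** Evaluate (3) in the coordinates $(u_\sigma,v_\sigma)$. This gives
$$p(x\mid a,0)=\varphi(x_1)\varphi(x_2)+U_+U_-h_a,\qquad p(x\mid 0,b)=\varphi(x_1)\varphi(x_2)+V_+V_-\ell_b .$$
Neither expression depends on $\sigma$.

**Nondegeneracy.** Fix $\sigma$. Integration by parts gives
$$\int x_j^2\,U_+U_-h_1\,dx=2\,(U_+x_j)(U_-x_j)\int h_1\,dx ,$$
and the constant in front is nonzero for $j=1,2$. The same holds for $V_\pm$ and $\ell_1$. So (N1) holds when $\int h_1$ and $\int\ell_1$ are nonzero.

The coefficients control the third-order Taylor polynomials of $h_a$ and $\ell_b$ at the origin freely. They therefore control the first and second derivatives of $F_1^a$ and $F_2^b$ there, for $a,b\ge1$.

The minor of the density table with $a,b\in\{0,1\}$ equals
$$\det(\nabla F_1^0,\nabla F_1^1)\,\det(\nabla F_2^0,\nabla F_2^1).$$
At the origin this is a nonzero polynomial in the coefficients. The baseline kernels have zero Hessian there, and $m\ge5$. So the computation for (N3) in Appendix A.2, with $d=1$, gives a nonzero polynomial that ensures rigidity at the origin, for each of the two variables.

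Choose small coefficients outside the zero sets of these finitely many polynomials, for both values of $\sigma$. By analyticity in $x$, conditions (N2) and (N3) then hold almost everywhere in both models. ∎

## References

J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

S. T. Berry and P. A. Haile. Identification of nonparametric simultaneous equations models with a residual index structure. *Econometrica*, 86(1), 2018.

P. Boeken, P. Forré and J. M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, 2024.

S. Bongers, P. Forré, J. Peters and J. M. Mooij. Foundations of structural causal models with cycles and latent variables. *Annals of Statistics*, 49(5), 2021.

G. Bravo-Hermsdorff, D. S. Watson, J. Yu, J. Zeitler and R. Silva. Intervention generalization: a view from factor graph models. *NeurIPS*, 2023.

X. D'Haultfœuille and P. Février. Identification of nonseparable triangular models with discrete instruments. *Econometrica*, 83(3), 2015.

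L. P. Eisenhart. *Transformations of Surfaces*. Princeton University Press, 1923.

P. Forré and J. M. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775, 2017.

D. K. Harrison. A Grothendieck ring of higher degree forms. *Journal of Algebra*, 35, 1975.

A. Hyvärinen, H. Sasaki and R. E. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.

G. Lacerda, P. Spirtes, J. Ramsey and P. O. Hoyer. Discovering cyclic causal models by independent components analysis. *UAI*, 2008.

R. L. Matzkin. Identification in nonparametric simultaneous equations models. *Econometrica*, 76(5), 2008.

C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

J. M. Mooij and T. Claassen. Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. *UAI*, 2020. arXiv:2005.00610.

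J. M. Mooij and T. Heskes. Cyclic causal discovery from continuous equilibrium data. *UAI*, 2013.

J. M. Mooij, S. Magliacane and T. Claassen. Joint causal inference from multiple contexts. *Journal of Machine Learning Research*, 21, 2020. arXiv:1611.10351.

D. Rothenhäusler, C. Heinze, J. Peters and N. Meinshausen. backShift: learning causal cyclic graphs from unknown shift interventions. *NeurIPS*, 2015.

P. Spirtes. Directed cyclic graphical representations of feedback models. *UAI*, 1995.

A. Torgovitsky. Identification of nonseparable models using instruments with small support. *Econometrica*, 83(3), 2015.

A. Turkoglu, M. G. Sethuraman and F. Fekri. SCOUT: cyclic causal discovery under soft interventions with unknown targets. *ICML*, 2026. arXiv:2605.16620.
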